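# Learning Equilibria in Asymmetric Repeated Games: One Twin per Player Suffices

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learning algorithms are in Learning Equilibrium if no agent gains by abandoning its algorithm, whatever the unknown costs turn out to be. When costs are observed privately, such equilibria are known to exist in symmetric congestion games and to fail in some asymmetric ones. We determine how much symmetry is needed. Call two players *twins* if a known symmetry of the game maps one to the other. We prove that if all players, with at most one exception, have a twin, then a Pareto efficient Learning Equilibrium exists to any desired accuracy. This holds for arbitrary finite games. Each agent sees only the actions played and a noisy sample of its own total cost, and no payments, correlation device or communication channel are used. In particular, the result covers every multi-commodity routing game with at least two drivers per commodity, and there the number of rounds needed is polynomial in the numbers of drivers and roads. The condition is exact: the games with a given symmetry group admit a Learning Equilibrium if and only if the group fixes at most one player.

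**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence, *Multiagent Systems*

**General Terms:** Theory, Economics.

**Keywords:** Learning Equilibrium, Asymmetric Congestion Games, Repeated Games.

## 1. INTRODUCTION

Most systems that are modeled as congestion games [20] are asymmetric. Drivers share the same roads but travel between different places, and a delay that is minor for a car may be expensive for a truck. Still, an agent in such a system is rarely unique. There is usually someone else who makes the same trip in the same kind of vehicle.

The agents typically do not know the cost functions, and have to learn them by playing. We would like to recommend learning algorithms that lead to an efficient outcome, and that no agent would want to replace even if it knew all the costs. This is the requirement of *Learning Equilibrium* [9]. Tennenholtz and Zohar [24] showed that it can be met in symmetric congestion games, where all agents choose from the same bundles. They also gave an asymmetric game with two players in which it cannot be met, and pointed to the challenge of characterizing the sets of games in which it can. Their results leave open the case of a road network with as few as two groups of commuters.

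Our main result is that one twin per player is enough. Suppose that the players are divided into classes of interchangeable players, and that at most one class consists of a single player. Then an efficient Learning Equilibrium exists. The classes may have different actions and unrelated costs, and the game need not be a congestion game. Even a single symmetry that exchanges the players in pairs, all at once, is sufficient. The convergence time is polynomial in the number of players and the number of unknown parameters, although a network may have exponentially many routes.

Two difficulties arise that are absent in the symmetric case. The first is that a class has to tell the others about its costs. If it has two members and they disagree, nobody else can tell who is lying. We show that there is no need to find out: for a suitable choice of outcomes, one of the two reports can be followed without rewarding either possible liar.

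The second difficulty is that a deviator can stop the others from learning how to hurt him, so his minimax cost is not an available threat. In a symmetric game it suffices to make him pay as much as the others. Here this is useless, since he and his twin might both profit at the expense of another class. We identify a weaker threat that can be enforced while learning, and prove that some outcome is acceptable to all classes under this threat.

With two players who have no twin, the example of [24] applies. We therefore obtain a full characterization of the symmetry groups that guarantee a Learning Equilibrium.

Our results concern the number of rounds of play, and we make no claim about computation time. Actions are publicly observed throughout, and punishments use mixed strategies.

### 1.1 Structure of the Paper

Section 2 discusses earlier work, and Section 3 presents the model. Section 4 proves the main theorem. Section 5 applies it to congestion games and examines the social cost of the equilibrium. Section 6 completes the characterization.

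## 2. RELATED WORK

Brafman and Tennenholtz [9] introduced Learning Equilibrium. They showed that it exists when all payoffs are public, and that it may fail when they are private. Positive results for private payoffs cover common-interest games [9], symmetric games [10] (with a correlation device when there are more than two players), symmetric resource selection games [3], and symmetric congestion games [24]. The last of these papers also treats pure strategies and partial observation of actions, which we do not. We take from it the division of play into three phases. Boursier and Perchet [8] construct equilibria for multi-player bandits with collisions, including some heterogeneous cases. Work on convergence to a Nash equilibrium under bandit feedback, such as [12], allows asymmetric congestion games but does not put the algorithms themselves in equilibrium.

In economics, the closest work is on belief-free equilibria [15, 16]. Hörner, Lovo and Tomala [16] characterize their payoffs, and give conditions on the information structure under which they exist. We use two ideas from this literature: a fact known to three players can be elicited by majority, and a single informed player can be allowed to choose among the outcomes acceptable to the others (see also [21]). A fact known to exactly two players leads to their *joint rationality* constraint, which can fail in general, and which has a counterpart in two-agent implementation [18]. We show that twins can always meet it. In [15, 16] the players receive their information before play, so a deviator cannot suppress it. Sugaya and Yamamoto [23] prove an ex-post folk theorem in which the players learn the state from generic private signals. In our setting a player's observations may reveal nothing about the costs of other classes.

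Our punishment combines optimistic linear regression [1, 22] with approachability [7], implemented by online gradient descent [2, 25]. The use of symmetry to match an opponent whose payoffs are unobserved appears in [13], and our treatment of the player without a twin is related to response-based approachability [5]. The rounding of estimates is borrowed from replicable learning [17].

## 3. PRELIMINARIES

Let $\mathcal N=\{1,\dots,n\}$ be the set of players. Player $i$ has a finite set $A_i$ of at least two actions, and $A=\prod_i A_i$. Let $\Gamma$ be a group of permutations of $\mathcal N$ with $A_{\pi(i)}=A_i$ for all $\pi\in\Gamma$. It acts on action profiles by $(\pi a)_{\pi(i)}=a_i$.

**DEFINITION 3.1.** *The orbits of $\Gamma$ in $\mathcal N$ are called* classes. *Distinct members of a class are* twins. *A class is* plural *if it has at least two members. A player with no twin is* lone.

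We write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$.

**DEFINITION 3.2.** *A* game form *of dimension $d$ with symmetry group $\Gamma$ consists of feature maps $\phi_i:A\to\mathbb B$ such that $\phi_{\pi(i)}(\pi a)=\phi_i(a)$ for all $\pi\in\Gamma$. A* state *$\theta$ specifies a vector $\theta_\tau\in\mathbb B$ for each class $\tau$. The cost of player $i\in\tau$ is*
$$c_i^\theta(a)=\langle\theta_\tau,\phi_i(a)\rangle .$$

The set $X_\tau=\phi_i(A)$ is the same for all $i\in\tau$. The definition covers the following two cases.

*Congestion games.* There are $m$ resources, and an action is a bundle of resources. A player $i\in\tau$ pays $\sum_{r\in a_i}c_{\tau,r}(k_r(a))$, where $k_r(a)$ is the number of users of $r$ and $c_{\tau,r}(k)\in[-1,1]$. Members of a class have the same allowed bundles, and $\Gamma$ consists of all permutations within classes. Take $d=nm$. Let $\phi_i(a)$ equal $1/\sqrt m$ at the coordinates $(r,k_r(a))$ with $r\in a_i$, and zero elsewhere. With $\theta_\tau=(c_{\tau,r}(k))_{r,k}/\sqrt{nm}$ we recover the costs, divided by $m\sqrt n$. In the standard model $c_{\tau,r}$ does not depend on $\tau$.

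*Arbitrary games.* A game is $\Gamma$-invariant if $c_{\pi(i)}(\pi a)=c_i(a)$ for all $\pi\in\Gamma$. For class $\tau$, use one coordinate for each orbit of pairs $(i,a)$ with $i\in\tau$. A single form of dimension $d=|A|$ then contains all $\Gamma$-invariant games with costs in $[-1,1]$, with the costs divided by $\sqrt d$.

A *lottery* is a distribution on $A$, and functions on $A$ are extended to lotteries by taking expectations. A lottery $\mu$ is *symmetric* if it is invariant under $\Gamma$. In that case $\phi_i(a)$ has the same distribution for all $i\in\tau$, and we write $c^\theta_\tau(\mu)$ for their common cost. Averaging a lottery over $\Gamma$ gives its *symmetrization*, in which each player pays the original average cost of his class. The social cost is $SC^\theta=\sum_i c_i^\theta$, and its minimum is $OPT$.

### 3.1 Repeated Games and Learning Equilibria

The players know the form but not the state, and play for $T$ rounds. After each round all players see the action profile $a$. Player $i$ also privately sees a number in $[-1,1]$ whose expectation, given $a$ and everything that happened earlier, is $c_i^\theta(a)$. The noise may be correlated across players. In congestion games this is the non-detailed monitoring of [24], with noise added. Players randomize independently. We denote by $Cost_i^\theta(s)$ the expected average cost of $i$ under the strategy profile $s$.

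**DEFINITION 3.3.** *A profile $s$ is an* $\epsilon$-Learning Equilibrium *if*
$$Cost_i^\theta(s)\le Cost_i^\theta(s_i',s_{-i})+\epsilon$$
*for every state $\theta$, player $i$ and strategy $s_i'$. It is* $\epsilon$-efficient *if, in every state $\theta$, every lottery $\nu$ with $c_i^\theta(\nu)\le Cost_i^\theta(s)$ for all $i$ satisfies $SC^\theta(\nu)\ge\sum_i Cost_i^\theta(s)-\epsilon$.*

The deviation may depend on the state, so the deviator in effect knows all the costs. Efficiency means that a fully informed planner who may not harm any player can save at most $\epsilon$ in total.

## 4. A LEARNING EQUILIBRIUM IN GAMES WITH TWINS

**THEOREM 4.1.** *Consider a game form of dimension $d$ with at most one lone player. For every $\epsilon\in(0,1)$ there are a strategy profile and a number $T_0$, bounded by a fixed polynomial in $n$, $d$ and $1/\epsilon$, such that for every $T\ge T_0$ the profile is an $\epsilon$-efficient $\epsilon$-Learning Equilibrium.*

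In the equilibrium, the players first sample their costs and report them through their actions. They then play an efficient lottery in which no plural class pays much more than a certain threshold. A player who leaves the schedule is punished. We begin with the thresholds and the treatment of reports, and then describe the strategy in full.

Throughout the section we set
$$\eta=\epsilon/60,\qquad \delta=\eta^3/n ,$$
so that $\delta\le\eta/10$. Two states are *close* if their costs differ by at most $\delta$ for every player and profile. The lone player, if there is one, is denoted by $\ell$. All ties and arbitrary choices are resolved by rules fixed in advance.

### 4.1 Thresholds

Let $\tau$ be a plural class, let $f:X_\tau\to[-1,1]$, and let $\lambda\in\mathbb B$. For $i\in\tau$ define the auxiliary cost
$$g_i^{f,\lambda}(a)=\frac1{|\tau|-1}\sum_{j\in\tau\setminus\{i\}}\Big(f(\phi_j(a))+\langle\lambda,\phi_i(a)-\phi_j(a)\rangle\Big). \tag{1}$$
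One should think of $f$ as an estimate of what the twins of $i$ pay, which they can observe. The vector $\lambda$ is a guess at $\theta_\tau$, and is used only to price the difference between $i$ and his twins.

**DEFINITION 4.1.** *The* threshold *of $\tau$ is*
$$w_\tau(f)=\min_{\lambda\in\mathbb B}\ \max_{y}\ \min_{b\in A_i}\ g_i^{f,\lambda}(b,y),$$
*where $y$ ranges over the profiles of independent mixed actions of the players other than $i$. We write $w_\tau(\theta)$ when $f=\langle\theta_\tau,\cdot\rangle$.*

The extrema are attained by compactness, and by symmetry the value does not depend on the choice of $i\in\tau$. Note that $w_\tau(\theta)$ depends only on $\theta_\tau$. It is immediate from (1) that for any constant $\kappa$,
$$f\le f'+\kappa\quad\Longrightarrow\quad w_\tau(f)\le w_\tau(f')+\kappa. \tag{2}$$
In particular, the thresholds of close states differ by at most $\delta$.

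The choice $\lambda=\theta_\tau$ shows that $w_\tau(\theta)$ is at most the usual minimax cost. It may be smaller, so we must check that all the thresholds can be met together.

**LEMMA 4.2.** *Let a function $f_\tau$ be given for each plural class. If there is a lone player, let a $\Gamma$-invariant function $g_\ell:A\to\mathbb R$ be given as well. There is a symmetric profile $\sigma$ of independent mixed actions such that*
$$\mathbb E_{a\sim\sigma}\,f_\tau(\phi_i(a))\le w_\tau(f_\tau)$$
*for every plural $\tau$ and every $i\in\tau$, and such that $\sigma_\ell$ minimizes $g_\ell(\cdot,\sigma_{-\ell})$.*

PROOF. Let $\lambda_\tau$ attain the minimum in Definition 4.1. Consider the one-shot game in which each member $i$ of a plural class $\tau$ has cost $g_i^{f_\tau,\lambda_\tau}$, and $\ell$ has cost $g_\ell$. This game is $\Gamma$-invariant. Every finite game has a mixed Nash equilibrium that is invariant under all its symmetries [19, Theorem 2]. Let $\sigma$ be one.

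Twins have identically distributed features under $\sigma$. The terms involving $\lambda_\tau$ therefore have expectation zero, and the equilibrium cost of $i$ is $\mathbb E f_\tau(\phi_i(a))$. Since $i$ plays a best response, this cost equals $\min_b g_i^{f_\tau,\lambda_\tau}(b,\sigma_{-i})$, which is at most $w_\tau(f_\tau)$. □

For $\kappa\ge0$ define
$$F_\kappa(\theta)=\{\mu\text{ symmetric}:\ c_\tau^\theta(\mu)\le w_\tau(\theta)+\kappa\text{ for every plural }\tau\}.$$
This set is compact and convex, and by Lemma 4.2 it is nonempty. Give the lone player the weight $\alpha_\ell=1$, and every other player the weight $\alpha_i=\eta/n$. The *target* $\mu(\theta)$ is a minimizer of
$$J^\theta(\mu)=\sum_i\alpha_i\,c_i^\theta(\mu)\qquad\text{over }\mu\in F_\eta(\theta).$$
The weights of the players other than $\ell$ sum to at most $\eta$, and costs lie in $[-1,1]$. Hence
$$c_\ell^\theta(\nu)\ge c_\ell^\theta(\mu(\theta))-2\eta\qquad\text{for all }\nu\in F_\eta(\theta). \tag{3}$$

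### 4.2 Conflicting Reports

**LEMMA 4.3.** *Suppose that the states $\theta$ and $\theta'$ differ only in the vector of one plural class $\tau$. Then some $\nu\in\{\mu(\theta),\mu(\theta')\}$ satisfies both*
$$c_\tau^\theta(\nu)\ge c_\tau^\theta(\mu(\theta))\qquad\text{and}\qquad c_\tau^{\theta'}(\nu)\ge c_\tau^{\theta'}(\mu(\theta')).$$

The intuition is that a class is denied an outcome it prefers only when that outcome is worse for the other players, and two outcomes cannot each be worse for them than the other. This is a form of weak monotonicity [6]. What matters here is that it survives the state-dependent constraints in $F_\eta(\theta)$.

PROOF. Write $\mu=\mu(\theta)$ and $\mu'=\mu(\theta')$. If neither lottery works, then
$$c_\tau^\theta(\mu')<c_\tau^\theta(\mu)\qquad\text{and}\qquad c_\tau^{\theta'}(\mu)<c_\tau^{\theta'}(\mu'). \tag{4}$$
By the first inequality, $\mu'$ meets the constraint of $\tau$ in state $\theta$. The other constraints are the same in both states, so $\mu'\in F_\eta(\theta)$. Likewise $\mu\in F_\eta(\theta')$.

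Let $R=\sum_{i\notin\tau}\alpha_ic_i^\theta$, which is the same function in both states. The optimality of $\mu$ and the first inequality in (4) give $R(\mu)<R(\mu')$. The optimality of $\mu'$ and the second inequality give $R(\mu')<R(\mu)$. This is a contradiction. □

We now assign a lottery $M(\rho)$ to every profile of reports $\rho\in\mathbb B^n$. Call a class *settled* if more than half of its members report the same vector.

- If all classes are settled, these vectors form a state $\theta$, and $M(\rho)=\mu(\theta)$.
- If exactly one class is unsettled and it has two members, their reports give two states as in Lemma 4.3, and $M(\rho)$ is the lottery that the lemma provides.
- Otherwise $M(\rho)$ is the uniform lottery.

**COROLLARY 4.4.** *If every player other than $i$ reports the vector of his class in $\theta$, then $c_i^\theta(M(\rho))\ge c_i^\theta(\mu(\theta))-2\eta$.*

PROOF. If $i$ also reports his vector in $\theta$, or his class has at least three members, then $M(\rho)=\mu(\theta)$. If he misreports and his class has two members, apply Lemma 4.3. If $i$ is lone, then $M(\rho)\in F_\eta(\theta)$, because this set does not depend on his vector. Now apply (3). □

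### 4.3 The Equilibrium Strategy

Players communicate in only one way. To *signal* an observed cost $u\in[-1,1]$, a player draws a bit $z\in\{-1,1\}$ with mean $u$. In the next round he plays the first or the second of two designated actions, according to $z$, while the others play fixed actions. The strategy has three phases.

**1. Cooperative learning.** For each class $\tau$, choose from $X_\tau$ a basis $x_{\tau,1},x_{\tau,2},\dots$ of its span that has maximal volume. By Cramer's rule, every vector of $X_\tau$ is a combination of this basis with coefficients in $[-1,1]$. (This is a barycentric spanner [4].) Set
$$h=\delta/d,\qquad Q=\lceil nd/\delta\rceil,\qquad K=\lceil 8(Q/h)^2\ln(2nd/\delta)\rceil .$$
For each class $\tau$, player $i\in\tau$ and index $k$, the players repeat the following $K$ times: they play a fixed profile $a$ with $\phi_i(a)=x_{\tau,k}$, and then $i$ signals his cost. Let $\bar z_{i,k}$ be the average of these $K$ bits. The phase lasts at most $T_1=2ndK$ rounds.

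The averages are then rounded, so that honest twins usually agree exactly. For each *shift* $q\in\{0,\dots,Q-1\}$, cut the real line into half-open intervals at the points $(j+q/Q)h$, $j\in\mathbb Z$. Products of such intervals are called *cells*. For each class $\tau$ and each cell, fix a *representative* $\vartheta\in\mathbb B$ such that $(\langle\vartheta,x_{\tau,k}\rangle)_k$ lies in the cell, or take $\vartheta=0$ if none exists. Let $\rho_i^q$ be the representative of the cell of shift $q$ that contains $(\bar z_{i,k})_k$. All players compute
$$\bar\mu=\frac1Q\sum_q M(\rho^q).$$

**2. Playing efficiently.** By Carathéodory's theorem, some lottery on at most $nd+1$ profiles gives every player the same expected features as $\bar\mu$. Round its probabilities up or down to multiples of $1/P$ that sum to one, where $P=\lceil(nd+1)/\delta\rceil$. The players repeat a cycle of $P$ profiles with these frequencies. In every state and for every $t$, the total cost of $i$ in the first $t$ rounds of this phase is within $\delta t+2P$ of $t\,c_i^\theta(\bar\mu)$.

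**3. Learn-or-punish.** This phase starts as soon as some player $i$ takes an action that the first two phases do not allow, and lasts until the game ends. Everyone sees who deviated. Behavior after a deviation by several players is arbitrary.

For each plural class $\tau$ the players keep a public list of pairs $(x,z)$, which is initially empty. They compute
$$V_\tau=I+\sum xx^{\top},\qquad \hat\theta_\tau=V_\tau^{-1}\sum zx ,$$
where the sums run over the list. Fix $\gamma\in(0,1]$, with $1/\gamma$ polynomial in $n$, $d$ and $1/\delta$, such that
$$\gamma\Big(1+\sqrt{2\ln(n/\delta)+d\ln(1+4/\gamma^4)}\Big)\le\delta. \tag{5}$$
A vector $x\in X_\tau$ is *known* to $\tau$ if $x^\top V_\tau^{-1}x\le\gamma^2$. For known $x$, let $L_\tau(x)$ and $U_\tau(x)$ be $\langle\hat\theta_\tau,x\rangle-\delta$ and $\langle\hat\theta_\tau,x\rangle+\delta$, truncated to $[-1,1]$. For unknown $x$, let them be $-1$ and $1$. Let $\chi(a)=1$ if $\phi_j(a)$ is unknown to the class of $j$ for some $j\ne i$ in a plural class, and let $\chi(a)=0$ otherwise.

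The players also keep a public vector $\lambda\in\mathbb B$, initially $0$. A *regular* round proceeds as follows, where $a$ denotes the realized profile.

(a) If $i$ belongs to a plural class $\tau$, the others play independent mixed actions $y$ that maximize $\min_b g_i^{U_\tau,\lambda}(b,y)$. Afterwards they set
$$D=\phi_i(a)-\frac1{|\tau|-1}\sum_{j\in\tau\setminus\{i\}}\phi_j(a).$$

(b) If $i=\ell$, the others play their parts of the profile $\sigma$ that Lemma 4.2 provides for
$$f_\tau=L_\tau,\qquad g_\ell=\langle\lambda,\phi_\ell\rangle+\frac8\eta\,\chi .$$
This $g_\ell$ is $\Gamma$-invariant, because twins share one list. Afterwards they set $D=\phi_\ell(a)-\phi_\ell(\sigma)$.

In both cases $\lambda$ is then replaced by the projection of $\lambda-\delta D$ onto $\mathbb B$. If $\chi(a)=1$, one signalling round follows. In it, the first player $j\ne i$ of a plural class whose features were unknown signals his cost, and the pair $(\phi_j(a),z)$ is added to the list of his class. All other rounds of the phase are regular.

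### 4.4 Analysis

We first record two standard properties of the lists. Call the lists *accurate* if $|\langle\hat\theta_\tau-\theta_\tau,x\rangle|\le\delta$ for every plural $\tau$ and every $x$ known to $\tau$. In that case $L_\tau\le\langle\theta_\tau,\cdot\rangle\le U_\tau$ on all of $X_\tau$, and $U_\tau-L_\tau\le2\delta$ on known vectors.

**CLAIM 4.5.** *Whatever the deviator does, no list grows beyond $k_0=4d/\gamma^4$ entries. With probability at least $1-\delta$, the lists are accurate throughout the phase.*

PROOF. Adding an unknown $x$ multiplies $\det V_\tau$ by $1+x^\top V_\tau^{-1}x>1+\gamma^2$. After $k$ additions the trace is at most $d+k$, so $\det V_\tau\le(1+k/d)^d$. Therefore
$$k\gamma^2/2\le k\ln(1+\gamma^2)\le d\ln(1+k/d)\le\sqrt{dk},$$
which gives $k\le k_0$.

Every entry comes from an honest player. Given $x$ and the past, its bit has mean $\langle\theta_\tau,x\rangle$. For such adaptively chosen data, with $z\in[-1,1]$ and $\|\theta_\tau\|\le1$, Theorem 2 of [1] states that with probability at least $1-\delta/n$, at all times,
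$$\|V_\tau^{1/2}(\hat\theta_\tau-\theta_\tau)\|\le1+\sqrt{2\ln(n/\delta)+\ln\det V_\tau}.$$
We have $\ln\det V_\tau\le d\ln(1+4/\gamma^4)$. Accuracy follows from the Cauchy–Schwarz inequality, (5), and a union bound over the classes. □

The next lemma is the main step. It says that the deviator is made to pay roughly his target cost, even though the others may never learn what that cost is.

**LEMMA 4.6.** *Let $\theta$ be the true state, let $\theta'$ be close to it, and let $v=c_i^\theta(\mu(\theta'))$. Suppose that the learn-or-punish phase against $i$ starts with $T'$ rounds remaining. Then, for every strategy of $i$, his expected total cost in these rounds is at least*
$$T'(v-3\eta)-C,\qquad\text{where } C=\frac{10nk_0}{\eta}+\frac1{2\delta}.$$

In case (a), the twins of the deviator learn what they themselves pay, and the updates of $\lambda$ prevent him from profiting by being different from them. In case (b), the lone player is repeatedly offered an outcome that is acceptable to the others, and his target is nearly the best such outcome for him. The term $\chi$ deals with offers that only look acceptable because they are unexplored.

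PROOF OF LEMMA 4.6. Let $\tau$ be the class of $i$. Condition on the history before a regular round, and let $e$ equal $0$ if the lists are accurate and $1$ otherwise. The action of $i$ in this round is conditionally independent of the actions of the others. We will show that
$$\mathbb E\Big[c_i^\theta(a)+\langle\lambda-\theta_\tau,D\rangle+\tfrac8\eta\chi(a)\Big]\ \ge\ v-2\eta-4\delta-4e. \tag{6}$$
Note that $\|D\|\le2$ in both cases.

*Case (a).* By the definition of $D$,
$$c_i^\theta(a)+\langle\lambda-\theta_\tau,D\rangle=\frac1{|\tau|-1}\sum_{j\in\tau\setminus\{i\}}c_j^\theta(a)+\langle\lambda,D\rangle .$$
The right side is at least $-3$, which proves (6) when $e=1$. When $e=0$, the right side is at least $g_i^{U_\tau,\lambda}(a)-2\delta-2\chi(a)$. By the choice of $y$, Definition 4.1 and (2),
$$\mathbb E\,g_i^{U_\tau,\lambda}(a)\ge w_\tau(U_\tau)\ge w_\tau(\theta).$$
Since $\mu(\theta')\in F_\eta(\theta')$ and the states are close,
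$$v\le w_\tau(\theta)+\eta+2\delta. \tag{7}$$
These three inequalities give (6).

*Case (b).* Here
$$c_\ell^\theta(a)+\langle\lambda-\theta_\tau,D\rangle=c_\ell^\theta(\sigma)+\langle\lambda,D\rangle .$$
Since $\sigma_\ell$ is a best response under $g_\ell$, we have $\mathbb E\,g_\ell(a)\ge g_\ell(\sigma)$. That is,
$$\mathbb E\big[\langle\lambda,D\rangle+\tfrac8\eta\chi(a)\big]\ge\tfrac8\eta\chi(\sigma).$$
The left side of (6) is thus at least $c_\ell^\theta(\sigma)+\frac8\eta\chi(\sigma)$. This is at least $-1$, which suffices when $e=1$. If $\chi(\sigma)\ge\eta/4$, it is at least $1\ge v$.

It remains to consider $e=0$ and $\chi(\sigma)<\eta/4$. For every plural class $\tau'$, Lemma 4.2 and (2) give
$$c_{\tau'}^\theta(\sigma)\le w_{\tau'}(L_{\tau'})+2\delta+2\chi(\sigma)\le w_{\tau'}(\theta)+2\delta+\eta/2 .$$
Passing to the close state, $c_{\tau'}^{\theta'}(\sigma)\le w_{\tau'}(\theta')+4\delta+\eta/2$, and so $\sigma\in F_\eta(\theta')$. Inequality (3) in state $\theta'$, together with closeness, now yields $c_\ell^\theta(\sigma)\ge v-2\eta-2\delta$. This proves (6).

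*Summing over rounds.* Let $\lambda^+$ be the updated value of $\lambda$. Projection onto $\mathbb B$ does not increase the distance to $\theta_\tau$, so
$$\|\lambda^+-\theta_\tau\|^2\le\|\lambda-\theta_\tau\|^2-2\delta\langle\lambda-\theta_\tau,D\rangle+4\delta^2 .$$
Hence, along every history, the sum of $\langle\lambda-\theta_\tau,D\rangle$ over the regular rounds is at most $1/(2\delta)+2\delta T'$. By Claim 4.5, at most $nk_0$ regular rounds have $\chi(a)=1$, and the expected sum of $e$ is at most $\delta T'$. There are at most $nk_0$ signalling rounds, and in each of them $i$ pays at least $v-2$. Summing (6), the expected total cost of $i$ is at least
$$T'(v-2\eta-10\delta)-\frac1{2\delta}-\Big(\frac8\eta+2\Big)nk_0\ \ge\ T'(v-3\eta)-C. \qquad □$$

PROOF OF THEOREM 4.1. Let $T_0=(2T_1+2+2P+C)/\delta$, which is polynomial in $n$, $d$ and $1/\epsilon$. Fix $T\ge T_0$ and the true state $\theta$.

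*Rounding.* For each shift $q$, let $\theta^q_\tau$ be the representative of the cell that contains the true values $(\langle\theta_\tau,x_{\tau,k}\rangle)_k$. The values of $\theta_\tau^q$ and $\theta_\tau$ differ by less than $h$ on each basis vector, and so by at most $dh=\delta$ on $X_\tau$. Thus every $\theta^q$ is close to $\theta$. Define
$$v_i=\frac1Q\sum_q c_i^\theta(\mu(\theta^q)).$$
This number does not depend on the course of play, and it is the same for twins.

Call a shift *bad* if some true value lies at distance less than $h/(2Q)$ from one of its cut points, and *good* otherwise. The cut points of all shifts form a grid of spacing $h/Q$, and each belongs to exactly one shift. Each true value therefore makes at most one shift bad, and the fraction of bad shifts is at most $nd/Q\le\delta$.

Let $\mathcal E$ be the event that the first phase is completed, and that some honest player has an average $\bar z_{j,k}$ at distance at least $h/(2Q)$ from its true value. The bits in such an average are independent and have the true value as their mean. If the phase is interrupted, extend them by fresh bits with the same distribution. Hoeffding's inequality and a union bound give
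$$\Pr[\mathcal E]\le 2nd\,\exp\!\big(-Kh^2/(8Q^2)\big)\le\delta.$$
If the phase is completed and $\mathcal E$ does not occur, then $\rho_j^q=\theta_\tau^q$ for every honest $j\in\tau$ and every good $q$.

*Following the strategy.* Suppose that all players are honest, and write $Cost_i$ for their costs. Outside $\mathcal E$ we have $M(\rho^q)=\mu(\theta^q)$ for all good $q$, so $|c_i^\theta(\bar\mu)-v_i|\le2\delta$. The event $\mathcal E$ changes the expected average cost by at most $2\delta$. The cycle and the first phase change it by at most $\delta+(2P+2T_1)/T\le2\delta$. Therefore
$$|Cost_i-v_i|\le6\delta. \tag{8}$$

*Deviations.* Now let $i$ use any strategy. He pays at least $v_i-2$ in each round of the first phase, and in the round in which he leaves the schedule. Suppose that the second phase is reached and $\mathcal E$ does not occur. Corollary 4.4 in state $\theta^q$ shows that for every good $q$,
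$$c_i^\theta(M(\rho^q))\ge c_i^\theta(\mu(\theta^q))-2\eta-2\delta .$$
Hence $c_i^\theta(\bar\mu)\ge v_i-2\eta-4\delta$. If $i$ follows the cycle for $t$ rounds, he thus pays at least $t(v_i-3\eta)-2P$ in them. The event $\mathcal E$ lowers this bound by at most $2\delta T$ in expectation. If the third phase starts with $T'$ rounds remaining, we average Lemma 4.6 over $\theta'=\theta^q$. His conditional expected cost in that phase is then at least $T'(v_i-3\eta)-C$.

Adding the three phases, his expected average cost is at least
$$v_i-3\eta-2\delta-\frac{2T_1+2+2P+C}{T}\ \ge\ v_i-3\eta-3\delta .$$
By (8), he gains at most $3\eta+9\delta<\epsilon$.

*Efficiency.* Let $\nu$ satisfy $c_i^\theta(\nu)\le Cost_i$ for all $i$, and let $\bar\nu$ be its symmetrization. By (7) and (8), $c_\tau^\theta(\bar\nu)\le w_\tau(\theta)+\eta+8\delta$ for every plural $\tau$. So for every $q$,
$$c_\tau^{\theta^q}(\bar\nu)\le w_\tau(\theta^q)+(1+p)\eta,\qquad\text{where }p=10\delta/\eta\le1 .$$
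Mix $\bar\nu$ with a lottery from $F_0(\theta^q)$, giving the latter weight $p$. Since $(1-p)(1+p)\le1$, the mixture lies in $F_\eta(\theta^q)$. The weights $\alpha_i$ are constant on classes and sum to at most $2$, so the optimality of the target gives
$$J^{\theta^q}(\mu(\theta^q))\le J^{\theta^q}(\bar\nu)+4p=J^{\theta^q}(\nu)+4p.$$
By closeness, $J^\theta(\mu(\theta^q))\le J^\theta(\nu)+4p+4\delta$. Averaging over $q$ and using (8),
$$\sum_i\alpha_i\big(Cost_i-c_i^\theta(\nu)\big)\le4p+16\delta\le56\delta/\eta .$$
Every term is nonnegative and every weight is at least $\eta/n$. We conclude that
$$\sum_i Cost_i-SC^\theta(\nu)\le56n\delta/\eta^2=56\eta<\epsilon. \qquad □$$

## 5. CONGESTION GAMES AND SOCIAL COST

Applying Theorem 4.1 with accuracy $\epsilon/(m\sqrt n)$ to the representation of Section 3 gives the following.

**THEOREM 5.1.** *Consider a congestion game with $n$ players, $m$ resources and at most one lone player. Suppose that each player sees the actions and an unbiased sample in $[-m,m]$ of his total cost. Then an $\epsilon$-efficient $\epsilon$-Learning Equilibrium exists whenever $T$ exceeds a fixed polynomial in $n$, $m$ and $1/\epsilon$.*

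The cost functions need not be monotone, and they may differ between classes. The theorem applies to every road network in which each origin-destination pair in use has a choice of routes and at least two drivers.

We can also compare the social cost with $OPT$. The first part of the next theorem extends the results of [10] and [24, Theorem 6.1] to all games with a single class, with noise and without a correlation device. For comparison with the second part, a pure Nash equilibrium of a congestion game with known affine costs may cost nearly $\frac52OPT$, even when the game is symmetric [11].

**THEOREM 5.2.** *Suppose that there is no lone player. In every state, the social cost of the equilibrium of Theorem 4.1 is at most $\min_{\nu\in F_0(\theta)}SC^\theta(\nu)+\epsilon$. In particular:*

1. *If there is a single class, it is at most $OPT+\epsilon$.*
2. *In a congestion game with any number of classes, it is at most $2\,OPT+\epsilon$ in every state where the resource costs are $c_r(k)=p_rk+q_r$ for all classes, with $p_r,q_r\ge0$.*

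PROOF. With no lone player, $J^\theta$ is a positive multiple of $SC^\theta$. By closeness, $F_0(\theta)\subseteq F_\eta(\theta^q)$ for every $q$. Hence $SC^\theta(\mu(\theta^q))\le SC^\theta(\nu)+2n\delta$ for every $\nu\in F_0(\theta)$. By (8), the social cost of the equilibrium is at most $SC^\theta(\nu)+8n\delta\le SC^\theta(\nu)+\epsilon$.

With a single class, $F_0(\theta)$ consists of the symmetric lotteries whose social cost is at most $n\,w_\tau(\theta)$. It is nonempty, so it contains the symmetrization of an optimal profile. This proves part 1.

For part 2, let $k_{r,\tau}$ be the number of users of $r$ in class $\tau$. Let $a^*$ minimize the coalitional potential of [14],
$$\Psi=\sum_r\Big(\frac{p_r}2\Big(k_r^2+\sum_\tau k_{r,\tau}^2\Big)+q_rk_r\Big).$$
Since $SC/2\le\Psi\le SC$, we have $SC(a^*)\le2\,OPT$. When only the members of $\tau$ change their actions, $\Psi$ changes by the same amount as their total cost $\sum_rk_{r,\tau}(p_rk_r+q_r)$. So no class can lower its average cost at $a^*$ on its own.

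Fix $\tau$ and $\lambda$, let $f=\langle\theta_\tau,\cdot\rangle$, and hold the other classes at $a^*$. The members of $\tau$ now face a symmetric game with costs $g_i^{f,\lambda}$, which has a symmetric mixed equilibrium. As in Lemma 4.2, the equilibrium cost equals the true average cost of the class. It is therefore at least the average cost of $\tau$ at $a^*$. The same lower bound follows for $\max_y\min_bg_i^{f,\lambda}(b,y)$ and, since $\lambda$ was arbitrary, for $w_\tau(\theta)$. Thus the symmetrization of $a^*$ lies in $F_0(\theta)$. □

In general games, Pareto efficiency cannot be strengthened to social optimality. This is so even when the optimum is a Nash equilibrium of the one-shot game. The same example shows why the minimax cost cannot serve as the threshold.

**EXAMPLE 5.1.** The classes are $\{1,2\}$ and $\{3,4\}$, and we state the costs before scaling. Players 1 and 2 choose from $\{b,y,y'\}$. In the first state, each of them pays $0$ if he plays $b$ and his twin does not play $y$, and pays $1$ otherwise. The second state is obtained by exchanging $y$ and $y'$. The actions of players 3 and 4 have no effect. Each of them pays $1$ if someone plays $b$, and $-1$ otherwise.

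The social cost is $0$ if nobody plays $b$, and at least $2$ otherwise. In the first state $(y,y)$ is an optimal Nash equilibrium, and in the second state so is $(y',y')$. In both states the minimax cost of player 1 is $1$.

Suppose that player 1 always plays $b$. The others then make the same observations in both states, so their play has the same distribution in both. In one of the states, player 1 therefore pays at most $1/2$. In that state, an $\epsilon$-Learning Equilibrium must let him play $b$ in an expected fraction of at least $1/2-\epsilon$ of the rounds. Its social cost is then at least $1-2\epsilon$, although $OPT=0$.

## 6. GAMES WITH TWO LONE PLAYERS

We finally show that the condition of Theorem 4.1 is exact. The negative direction is the construction of [24, Theorem 7.1]. We repeat its argument with an explicit $\epsilon$ and with additional players.

**THEOREM 6.1.** *Fix the players, their action sets and the group $\Gamma$. The following are equivalent.*

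1. *$\Gamma$ fixes at most one player.*
2. *For every $\epsilon>0$ and all sufficiently large $T$, the family of all $\Gamma$-invariant games with costs in $[0,1]$ has an $\epsilon$-efficient $\epsilon$-Learning Equilibrium.*
3. *For some $T$, this family has a $\frac1{400}$-Learning Equilibrium when costs are observed without noise.*

*Likewise, all congestion games with a given partition into classes have $\epsilon$-Learning Equilibria for every $\epsilon>0$ if and only if at most one class is a singleton.*

PROOF. Theorem 4.1 shows that 1 implies 2, and clearly 2 implies 3. The positive claim about congestion games is Theorem 5.1.

Suppose that players 1 and 2 are lone. Player $i\in\{1,2\}$ chooses between a shared resource $r_0$ and a private resource $r_i$. The shared resource costs $0$ with one user and $1$ with two. Each private resource costs either $1/2$ or $10$, and we denote a state by the pair of these costs. Every other class chooses between two free resources of its own. This is a congestion game with the given classes. It also defines a $\Gamma$-invariant game on any given action sets: treat all but one of the actions of $i\in\{1,2\}$ as $r_i$, and give the other players zero cost.

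Assume that an $\epsilon$-Learning Equilibrium exists with $\epsilon=1/40$. In state $(10,1/2)$, let $x$ be the expected fraction of rounds in which player 1 uses $r_1$, and let $y$ be the expected fraction in which both players use $r_0$. Player 1 can guarantee a cost of at most $1$, so $10x\le1+\epsilon$. Player 2 can guarantee $1/2$, and he pays at least $(1-x)/2+y/2$. Hence $y\le x+2\epsilon$.

In state $(1/2,1/2)$ the two players together pay at least $1/2$ in every round. One of them pays at least $1/4$ on average, and we may assume that it is player 1. Let him run his prescribed strategy, but feed it the cost $10$ whenever he uses $r_1$. Play is then distributed exactly as in state $(10,1/2)$, and he pays
$$\frac x2+y\le\frac{3(1+\epsilon)}{20}+2\epsilon<\frac14-\epsilon .$$
This is a contradiction. Dividing all costs by $10$ shows that 3 fails, and also proves the negative claim about congestion games. □
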